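\documentclass[leqno]{article}
\usepackage{amsmath,amssymb}

\newcommand{\cqfd}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Boundary observation of wave equations at the critical time: a criterion and two generic cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Dirichlet wave equation in dimension $N\ge2$, the output being the normal derivative on a part of the boundary. The geometric control condition gives observability in every time larger than a critical time $T_c$, and we ask what happens at $T_c$ itself. Suppose that each longest unobserved ray is transversal to the boundary and satisfies one of three nondegeneracy conditions. We show that the only possible obstruction is then a ray which is normal at both ends, at which the Hessian of the length has the smallest possible rank, and whose number of conjugate points has the parity of $N$. We deduce that the critical time is attained in two generic cases. The first is an open dense set of nontrapping metrics with strictly convex boundary, in any dimension, with the whole boundary observed. The second is a generic strictly convex Euclidean plane domain, observed on almost any finite union of arcs satisfying the geometric control condition. In both cases a harmonic source acting on a medium at rest is recovered with Lipschitz stability in exactly the minimal time $T_c/2$.
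\end{abstract}
\vspace{0.2cm}

{\bf AMS subject classifications.} 93B07, 35L05, 35R30, 35A27.

\section{Introduction}

Bardos, Lebeau and Rauch~\cite{BLR} proved that a wave can be stably recovered from boundary measurements as soon as the observation lasts longer than any ray can stay unobserved. Such estimates underlie the identification of sources~\cite{Yam} and the analysis, by Ramdani, Tucsnak and Weiss~\cite{RTW}, of the back-and-forth observers of Auroux and Blum~\cite{AB}. Chapouly and Mirrahimi~\cite{CM} identify a harmonic source with observers of this kind. On an interval they reach the critical observation time itself, whereas in dimension $N$ they ask for a strictly longer time. Here we examine whether this strict inequality is needed.

Let $\Omega\subset\R^N$, $N=d+1\ge2$, be a smooth bounded domain and $g$ a smooth metric on $\overline\Omega$. We assume that geodesics have no contact of infinite order with $\partial\Omega$. The observed set is $\Gamma_0=\{\rho>0\}\subset\partial\Omega$, where $\rho$ is smooth and $d\rho\neq0$ on the \emph{edge} $\{\rho=0\}$, which may be empty. We consider the system
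\begin{equation}\label{wave}
\left\{
\begin{array}{l}
w_{tt}-\Delta_g w=0,\ (t,x)\in\R\times\Omega,\\
w(t,x)=0,\ (t,x)\in\R\times\partial\Omega,\\
(w,w_t)(0,\cdot)=(w_0,w_1)\in H^1_0(\Omega)\times L^2(\Omega),
\end{array}
\right.
\end{equation}
and the observability inequality
\begin{equation}\label{obs}
\|\nabla w_0\|_{L^2(\Omega)}^2+\|w_1\|_{L^2(\Omega)}^2\le C\int_0^T\!\!\int_{\Gamma_0}|\partial_n w|^2 .
\end{equation}
This inequality is equivalent to exact controllability in time $T$ by $L^2$ Dirichlet controls on $\Gamma_0$~\cite{Lions}. Let $T_c$ be the infimum of the times $T$ such that every ray (generalized geodesic) meets $\Gamma_0$ at a nondiffractive point during $(0,T)$. We always assume $T_c<\infty$. By~\cite{BLR}, \eqref{obs} holds for $T>T_c$.

At $T=T_c$ some rays are not observed, and the general results that we know of are negative. The inequality fails if the indicator function of $(0,T_c)\times\Gamma_0$ is replaced by a continuous weight vanishing outside this set~\cite{BG}. It always fails at the critical time for internal observation on a closed manifold~\cite{LL}. Balls can be studied by nonharmonic Fourier series~\cite{GR}, and the failure of \eqref{obs} for the disc at $T_c$ goes back, as far as we know, to Jo\'o~\cite{Joo}. In odd dimensions, with constant coefficients and the whole boundary, one can use Huygens' principle as Russell did~\cite{Rus}. For internal observation in long times, it is also known that rays grazing the observed set may be harmless~\cite{Leb,HPT,BG2}.

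We show that, with variable coefficients or partial observation, the answer is generically positive in the two following settings. Strict convexity is meant in the sense of the second fundamental form.

\begin{theorem}\label{thmetric}
Let $N\ge2$ and $\Gamma_0=\partial\Omega$. Let $\mathcal G$ be the set of smooth metrics on $\overline\Omega$ with strictly convex boundary and no trapped geodesic. For $g$ in an open dense subset of $\mathcal G$, in the $C^\infty$ topology, \eqref{obs} holds if and only if $T\ge T_c$.
\end{theorem}

\begin{theorem}\label{thplane}
Let $N=2$ and let $g$ be Euclidean. There is a residual set of smooth strictly convex domains with the following property. For every $p\ge1$ and almost every union $\Gamma_0$ of $p$ disjoint open arcs with $T_c<\infty$, \eqref{obs} holds if and only if $T\ge T_c$.
\end{theorem}

Both follow from a criterion which requires neither convexity nor genericity. Call a ray \emph{critical} if it does not meet $\Gamma_0$ at a nondiffractive point during $(0,T_c)$. Call it \emph{transversal} if all its contacts with $\partial\Omega$ during $[0,T_c]$ are transversal reflections. A transversal critical ray $\gamma$ has vertices $y_0,\dots,y_m$, reached at times $0=t_0<\dots<t_m=T_c$. Its ends lie in $\Gamma_0$, since otherwise it would stay unobserved for longer than $T_c$. Its inner vertices do not, and we denote by $J$ the set of indices of those which lie on the edge.

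A neighbouring ray is described by the time $t$, the position $y$ and the tangential part $\xi$ of the unit velocity at its first vertex. We write $\xi=-\eta/\tau$, where $(\tau,\eta)$ is dual to $(t,y)$, so that Poisson brackets make sense. Let $\ell(y,\xi)$ be the length of this ray up to its $m$-th vertex, where its tangential velocity is $\xi'$. The first variation formula reads
\begin{equation}\label{first}
d\ell=\xi'\cdot dy_m-\xi\cdot dy .
\end{equation}
The neighbouring ray is observed during $(0,T_c)$ exactly when one of the functions
$$a_0=t,\qquad a_m=T_c-t-\ell,\qquad a_j=\rho(y_j)\quad(j\in J)$$
is positive. All of them vanish at $\gamma$. We distinguish three types of rays.
\begin{itemize}
\item[(N)] \emph{Normal.} One has $\ell\le T_c$ near $\gamma$, and the ends of $\gamma$ are not conjugate along $\gamma$.
\item[(O)] \emph{Oblique.} One has $\ell\le T_c$ near $\gamma$ and, for $\gamma$ or for the reversed ray, $s\mapsto\ell(y,s\xi)-T_c$ vanishes to finite order at $s=1$.
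\item[(E)] \emph{Edge.} In every nontrivial relation $\sum\alpha_j\,da_j=0$ at $\gamma$ with all $\alpha_j\ge0$, there are $i,j$ such that $\alpha_i\alpha_j\{a_i,a_j\}\neq0$ at $\gamma$.
\end{itemize}
The condition $\ell\le T_c$ is automatic when $J=\emptyset$. By \eqref{first}, a ray of type (N) is normal to the boundary at both ends, and the Hessian of $\ell$ there has rank at least $d$. We call the ray \emph{flat} if this rank equals $d$. We call it \emph{exceptional} if it is flat and $N+\iota$ is even, where $\iota$ is the number of points of $\gamma$ conjugate to $y_0$, counted with multiplicity.

\begin{theorem}\label{thmain}
(i) Assume that every critical ray is transversal and of type (N), (O) or (E), and that none is exceptional. Then \eqref{obs} holds for $T=T_c$.

(ii) If some transversal critical ray is exceptional and has no vertex on the edge, then \eqref{obs} fails for $T=T_c$.
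\end{theorem}

\begin{remark}
Type (N) alone does not suffice for the generic statements. For a metric $dr^2+a(r)^2d\theta^2$ on a disc, with $a'$ positive but very small on an interval, the longest chords are not normal, and this persists under perturbation. Section~\ref{secdisc} gives an example of type (E). Theorem~\ref{thmain} is not a complete characterization: critical rays tangent to $\partial\Omega$, and transversal ones of none of the three types, are left open.
\end{remark}

A wave which escapes observation must be concentrated where all the $a_j$ are nonpositive, and the proof shows that the uncertainty principle forbids this. The mechanism depends on the type. For (O) we reduce to scalar Riemann--Hilbert problems of infinite index, and use a multiplier of the kind found in Beurling--Malliavin theory~\cite{MP}. For (E) we combine Lagrange multipliers with the Weyl commutation relations. The simplest model here, three half-planes in the phase plane, was studied by Tsirelson~\cite{Tsi}. For (N), positive and negative frequencies interact, and we factor the interaction through the Laplace transform.

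Section 2 transfers the question to the boundary. Section 3 treats the three types in turn and proves Theorem~\ref{thmain}. Section 4 contains the proofs of Theorems~\ref{thmetric} and~\ref{thplane} and an example. Section 5 returns to source identification. Two technical lemmas are proved in the Appendix.

%-----------------------------------------------------------------
\section{Reduction to a problem on the boundary}

In Sections 2 and 3 we write $T=T_c$. The trace $f=\partial_nw$ is bounded in $L^2_{loc}(\R\times\partial\Omega)$ in terms of the energy~\cite{Lions}. Each ray has two lifts to the cotangent bundle, according to the sign of $\tau$, and our arguments apply to both. We use three known results.

\medskip
\noindent(K1) \emph{Unique continuation} (\cite{Tat}, \cite[Theorem 3.16]{KKL}). If $f=0$ on $(0,T)\times\Gamma_0$, then $w(t,x)=0$ whenever $\operatorname{dist}(x,\Gamma_0)<\min(t,T-t)$.

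\medskip
\noindent(K2) \emph{Defect measures} \cite{BG,BL}. Let $w_k$ be solutions converging weakly to $0$ in the energy space. After extraction, they have a microlocal defect measure $\mu$ in $H^1$, and their traces $f_k$ have one, $\nu$, in $L^2$. The support of $\mu$ is a union of rays, and it is nonempty unless the energies tend to $0$. Every point of $\supp\nu$ lies on one of these rays, and every transversal reflection point of these rays lies in $\supp\nu$. If $f_k\to0$ in $L^2$ on an open set, none of these rays meets that set at a nondiffractive point.

\medskip
\noindent(K3) \emph{Geometrical optics} (\cite{GM}, \cite[Chapters 24 and 25]{Hor}). Along a transversal ray, the traces at two vertices are microlocally related by an elliptic Fourier integral operator of order $0$, associated with the broken flow. The error is a smoothing operator applied to the data. Suppose that the ends are not conjugate. Use coordinates $y,y'\in\R^d$ centred at the ends and write $\ell=\ell(y,y')$. Up to a nonzero constant factor and an operator of order $-1$, the operator from the first vertex to the last is
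\begin{equation}\label{S}
Sv(t',y')=\frac1{2\pi}\iiint e^{i\tau(t'-t-\ell(y,y'))}(i\sgn\tau)^{\iota}\Big(\frac{i\tau}{2\pi}\Big)^{d/2}b(y,y')\,v(t,y)\,dt\,dy\,d\tau .
\end{equation}
This is Kirchhoff's formula, with a phase shift of $\pi/2$ for each conjugate point. The amplitude $b\ge0$ is smooth and may be cut off outside any neighbourhood of $0$. We normalize it by $b(0,0)=|\det\ell_{yy'}(0,0)|^{1/2}$, so that the principal symbol of $S^*S$ equals $1$ on the ray.

\begin{lemma}\label{lemseq}
If \eqref{obs} fails for $T=T_c$, there are solutions $w_k$ of energy $1$, converging weakly to $0$, such that $f_k\to0$ in $L^2((0,T)\times\Gamma_0)$. The support of $\mu$ is then a nonempty union of critical rays.
\end{lemma}
\textbf{Proof of Lemma \ref{lemseq}.}
Take a sequence of energy $1$ contradicting \eqref{obs}, and let $w$ be a weak limit. Every $x\in\Omega$ satisfies $\operatorname{dist}(x,\Gamma_0)\le T/2$, since otherwise a ray through $x$ would stay unobserved for longer than $T$. The distance function has a gradient of length $1$ almost everywhere, so its level sets have measure zero. By (K1), the Cauchy data of $w$ at time $T/2$ vanish almost everywhere. Hence $w=0$, and (K2) applies.\cqfd

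We write $a^w$ for the semiclassical Weyl quantization with parameter $h$, and refer to~\cite{Zwo} for its calculus. For a self-adjoint $A$, we denote by $\one_{A>\delta}$ its spectral projection on $(\delta,\infty)$. We fix a smooth nondecreasing function $\theta$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Fourier inversion of $\theta'$ and Duhamel's formula give, for self-adjoint $A$, $B$ and bounded $V$,
\begin{equation}\label{inter}
\|\theta(A)V-V\theta(B)\|\le C\|AV-VB\| .
\end{equation}

\begin{proposition}\label{proptrans}
Let $w_k$ be as in Lemma~\ref{lemseq}. Let $z_*\in\R^{2N}$ be, in coordinates, the starting covector of a transversal critical ray, with $|\tau|=1$. Extend some of the $a_j$ from a neighbourhood of $z_*$ to real symbols whose derivatives of positive order are bounded, and put $A_j=a_j^w$. Assume that there are $\beta<1$ and $\chi\in C_c^\infty(\R^{2N})$, equal to $1$ near $z_*$, such that for small $h$
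\begin{equation}\label{model}
\|v\|\le C\sum_j\|\one_{A_j>h^\beta}\,v\|+C\|(1-\chi^w)v\|,\qquad v\in L^2(\R^N).
\end{equation}
Then $z_*\notin\supp\nu$.
\end{proposition}
\textbf{Proof of Proposition \ref{proptrans}.}
Let $Q_h=q^w$, where $q=1$ near $z_*$ and $q$ has small support inside $\{\chi=1\}$. Cutoffs to the coordinate charts are understood. By (K3), $Q_hf_k=Q_hR_jf_k+O(h)$ uniformly in $k$, where $R_j$ is a fixed Fourier integral operator of order $0$ acting on functions near the $j$-th vertex. Near that vertex the observed set is $\{\rho_j>0\}$, with $\rho_j$ equal to $t$, $T-t$ or $\rho$. Egorov's theorem gives
$$A_jQ_hR_j-Q_hR_j\rho_j=O(h).$$
Let $g_k=\one_{(0,T)\times\Gamma_0}f_k$. Since $\theta(\rho_j/h^\beta)(f_k-g_k)=0$ near the vertex, \eqref{inter} yields
$$\|\one_{A_j>h^\beta}Q_hf_k\|\le\|\theta(A_j/h^\beta)Q_hR_jf_k\|+Ch\le\|Q_hR_jg_k\|+Ch^{1-\beta}.$$

Let $h$ run through a geometric sequence with ratio close to $1$. Then $\sum_hQ_h^*Q_h$ is a pseudodifferential operator of order $0$, whose symbol is at least $1$ at high frequencies in a conic neighbourhood of $z_*$. We apply \eqref{model} to $Q_hf_k$ and sum:
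$$\sum_{h\le h_0}\|Q_hf_k\|^2\le C\|g_k\|^2+Ch_0^{2(1-\beta)} .$$
As $k\to\infty$, G\aa rding's inequality gives $\nu(\mathcal V)\le Ch_0^{2(1-\beta)}$ for a conic neighbourhood $\mathcal V$ of $z_*$ independent of $h_0$. We let $h_0\to0$.\cqfd

%-----------------------------------------------------------------
\section{Analysis of the critical rays}

\subsection{Oblique rays}

Let $\gamma$ be of type (O). After a time reversal if necessary, $\lambda=T-\ell$ is nonnegative near $z_*$, independent of $t$, and $\partial_\tau^k\lambda(z_*)\ne0$ for some $k$. Replace $\lambda$ by $\chi_0\lambda+1-\chi_0$, where $0\le\chi_0\le1$ is a cutoff in $(\tau,y,\eta)$ with small support, equal to $1$ near $z_*$. This does not decrease $\lambda$ on $\supp\chi_0$, so the new function vanishes to order at most $k$ in $\tau$ everywhere. After a Fourier transform in $t$, with $s=-\tau$, the operators $A_0$ and $A_m$ become $hD_s$ and $\lambda^w-hD_s$. Thus \eqref{model} is a consequence of the following estimate.

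\begin{proposition}\label{propO}
Let $\lambda(s,z)\ge0$ be bounded on $\R\times\R^{2d}$ together with all its derivatives, and assume $\sum_{j\le k}|\partial_s^j\lambda|\ge c>0$. Put $\Lambda(s)=\lambda(s,\cdot)^w$ and $\delta=h^\beta$, with $k/(k+1)<\beta<1$. Then, for small $h$ and all $v\in L^2(\R;L^2(\R^d))$,
$$\|v\|\le C\big(\|\one_{hD_s>\delta}\,v\|+\|\one_{\Lambda-hD_s>\delta}\,v\|\big).$$
\end{proposition}

The proof uses two lemmas, which are established in the Appendix. We denote by $H^p_\pm$ the Hardy spaces of the upper and lower half-planes.

\begin{lemma}\label{lemX}
There is an integer $L=L(k)$ with the following property. Let $\Phi\in C^1(\R)$ be real, with
$$\Phi(0)=0,\quad\Phi(1)=2\pi L,\quad|\Phi'(x)|\le C_0\langle x\rangle^{k+1},\quad\Phi(x')\ge\Phi(x)-1\ \text{ for }x'\ge x .$$
Then there are $X_\pm\in H^\infty_\pm$ such that, on $\R$,
$$X_+=e^{i\Phi}X_-,\qquad|X_-(x)-1|\le C|x|^{1/2},\qquad|X_-(x)|\le C\langle x\rangle^{-k-3},$$
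where $C$ depends only on $k$ and $C_0$.
\end{lemma}

Let $\psi_z$, $z\in\R^{2d}$, be the Gaussian coherent states. We normalize $dz$ so that $\int|\langle u,\psi_z\rangle|^2dz=\|u\|^2$.

\begin{lemma}\label{lemcoh}
One has $h^{-1}(\Lambda(s)-\lambda(s,z))\psi_z=(1+\lambda(s,z)/h)^{1/2}\,\tilde\psi_{s,z}$, where
$\int|\langle u,\tilde\psi_{s,z}\rangle|^2dz\le C\|u\|^2$ uniformly in $s$ and $h$.
\end{lemma}

\noindent\textbf{Proof of Proposition \ref{propO}.}
Put $P=(\Lambda-2\delta)/h$ and $p=(\lambda-2\delta)/h$. Conjugation by $e^{i\delta s/h}$ turns the two projections into $\one_{D_s>0}$ and $\one_{D_s-P<0}$. Set
$$v_1=\one_{D_s\le0}\,v,\qquad v_2=\one_{D_s-P\ge0}\,v,\qquad e=v_1-v_2 .$$
It is enough to prove that $\|v_1\|\le C\|e\|+o(1)\|v\|$ as $h\to0$. Let $U(s,s')$ be the unitary propagator of $D_s-P(s)$. Then $v_1\in H^2_-$, and $s\mapsto U(s_0,s)v_2(s)$ belongs to $H^2_+$ for each $s_0$.

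\medskip
\underline{Step 1: the local scale.}
Fix $(s_0,z)$ and put $m(r)=\sum_{j\le k}|\partial_s^j\lambda(s_0,z)|r^{j+1}$, so that $m(r)\ge cr^{k+1}$ for $r\le1$. Since $\lambda\ge0$, Taylor's formula and the equivalence of norms on polynomials of degree $k$ give, for small $r$,
\begin{equation}\label{type}
\int_{s_0}^{s_0+r}\lambda(s,z)\,ds\ge c\,m(r),\qquad r\lambda(s_0+rx,z)\le C\,m(r)\langle x\rangle^{k+1}.
\end{equation}
Let $r_h=Kh^{1/(k+1)}$, and note that $\delta r_h/h\to0$. For $K$ large and $h$ small, the integral of $p(\cdot,z)$ is at least $2\pi L$ over any interval of length $r_h$, and at least $-1$ over any shorter one. It is therefore at least $-1$ over every interval.

Put $\varphi(s)=\int_{s_0}^sp(\sigma,z)\,d\sigma$ and choose $r\in(0,r_h]$ with $\varphi(s_0+r)=2\pi L$. By \eqref{type}, $m(r)\le Ch$, and so
\begin{equation}\label{growth}
r\big(1+\lambda(s_0+rx,z)/h\big)\le C\langle x\rangle^{k+1}.
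\end{equation}
Hence Lemma~\ref{lemX} applies to $\Phi(x)=\varphi(s_0+rx)$, uniformly in $s_0$, $z$ and $h$.

\medskip
\underline{Step 2: reduction to scalar functions.}
Write $v_{1,z}(s)=\langle v_1(s),\psi_z\rangle$, and similarly $v_{2,z}$ and $e_z$. The function $u(s)=\langle U(s_0,s)v_2(s),\psi_z\rangle$ lies in $H^2_+$, and
\begin{equation}\label{RH}
v_{1,z}=e^{i\varphi}u+e_z+E,\qquad E:=v_{2,z}-e^{i\varphi}u .
\end{equation}
To estimate $E(s)$, we differentiate $\sigma\mapsto e^{-i\varphi(\sigma)}\langle U(\sigma,s)v_2(s),\psi_z\rangle$ and integrate from $s_0$ to $s$. By Lemma~\ref{lemcoh},
$$|E(s)|\le\Big|\int_{s_0}^s(1+\lambda(\sigma,z)/h)^{1/2}\,|\langle U(\sigma,s)v_2(s),\tilde\psi_{\sigma,z}\rangle|\,d\sigma\Big| .$$
We introduce the function, independent of $s_0$,
$$G_z(s)^2=\int_\R\Big\langle\frac{\sigma-s}{r_h}\Big\rangle^{-2}|\langle U(\sigma,s)v_2(s),\tilde\psi_{\sigma,z}\rangle|^2d\sigma .$$
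The Cauchy--Schwarz inequality, \eqref{growth} and Lemma~\ref{lemcoh} give
\begin{equation}\label{err}
|E(s_0+rx)|\le C|x|^{1/2}\langle x\rangle^{(k+3)/2}G_z(s_0+rx),\qquad\iint G_z^2\,ds\,dz\le Cr_h\|v\|^2 .
\end{equation}

\underline{Step 3: a pointwise bound.}
We write \eqref{RH} in the variable $x$ and multiply it by $X_-$. The left side lies in $H^2_-$, and $X_-e^{i\Phi}u=X_+u$ lies in $H^2_+$. Cauchy's formula eliminates this unknown term: for $0<\varepsilon<1$,
$$X_-(-i\varepsilon)\,v_{1,z}(s_0-ir\varepsilon)=-\frac1{2\pi i}\int\frac{X_-(x)}{x+i\varepsilon}\,(e_z+E)(s_0+rx)\,dx .$$
By Lemma~\ref{lemX}, the kernel $X_-(x)/(x+i\varepsilon)$ differs from $x^{-1}\one_{\varepsilon<|x|<1}$ by at most
$$C\varepsilon(x^2+\varepsilon^2)^{-1}+C|x|^{-1/2}\langle x\rangle^{-1}.$$
By \eqref{err}, the part of the integrand containing $E$ is at most $C|x|^{-1/2}\langle x\rangle^{-1}G_z(s_0+rx)$. These majorants are even, decreasing in $|x|$, and have bounded integrals. Let $M$ be the Hardy--Littlewood maximal operator and $H^*$ the maximal Hilbert transform. As $\varepsilon\to0$ we have $X_-(-i\varepsilon)\to1$, and we obtain, for almost every $s_0$,
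$$|v_{1,z}(s_0)|\le C\,(H^*e_z+Me_z+MG_z)(s_0).$$
Both operators are bounded on $L^2(\R)$. Integration in $s_0$ and $z$ gives $\|v_1\|\le C\|e\|+Cr_h^{1/2}\|v\|$.\cqfd

\subsection{Rays through the edge}

For any transversal critical ray, $\max_ja_j\ge0$ near $z_*$. Indeed, a ray with all $a_j<0$ would stay unobserved for longer than $T$. For type (E), the next result thus gives \eqref{model} with any $\beta\in(1/2,1)$.

\begin{proposition}\label{propE}
Let the $a_j$ be finitely many real symbols, bounded with all their derivatives, which vanish at $z_*$. Assume that they satisfy (E) at $z_*$ and that $\max_ja_j\ge0$ near $z_*$. Then there are $\kappa>0$ and $\chi\in C_c^\infty$, equal to $1$ near $z_*$, such that for small $h$
$$\|v\|\le C\sum_j\|\one_{A_j>\kappa\sqrt h}\,v\|+C\|(1-\chi^w)v\| .$$
\end{proposition}
\textbf{Proof of Proposition \ref{propE}.}
Put $l_j=da_j(z_*)$, $c_{ij}=\{a_i,a_j\}(z_*)$, $\hat a_j=a_j/\sqrt h$ and $\hat A_j=A_j/\sqrt h$. By (E) and compactness, there is $c_0>0$ with the following property: if $\alpha$ is a probability vector and $|\sum\alpha_jl_j|\le c_0$, then $\alpha_i,\alpha_j\ge c_0$ for some pair with $c_{ij}\ne0$.

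We choose parameters in the order $1\ll K\ll R\ll1/\varepsilon\ll1/h$. Let $\mathcal U$ be a ball centred at $z_*$ on which $\max a_j\ge0$, $|da_j-l_j|\le\varepsilon$ and $|\{a_i,a_j\}-c_{ij}|\le\varepsilon$.

\medskip
\underline{Step 1: multipliers.}
Let $B$ be a ball of radius $R\sqrt h$ with centre $z\in\frac12\mathcal U$. We claim that there is a probability vector $\alpha$, with $|\sum\alpha_jl_j|\le c_0$, such that at each point of $B$
\begin{equation}\label{alt}
\sum\alpha_j\hat a_j\ge-1/K\qquad\text{or}\qquad\max_j\hat a_j\ge K .
\end{equation}
Since $\max_ja_j(z+\sqrt h\,z')\ge0$, we have $\max_j(\hat a_j(z)+l_j(z'))\ge-\varepsilon R^2$ for all $|z'|\le R^2$. The minimax theorem provides $\alpha$ with
$$\sum\alpha_j\hat a_j(z)-R^2\Big|\sum\alpha_jl_j\Big|\ge-\varepsilon R^2 .$$
In particular $\sum\alpha_j\hat a_j\ge-2\var\!\epsilon R^2\ge-1/K$ on $B$. Let $C_1=2+\max|l_j|$. If $\max\hat a_j(z)\le C_1R$, then $|\sum\alpha_jl_j|\le C_1/R+\varepsilon\le c_0$, as required. Otherwise the second alternative in \eqref{alt} holds on all of $B$, and we take instead the vector $\alpha$ found for $z=z_*$.

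\medskip
\underline{Step 2: an estimate on $B$.}
Let $0\le\zeta\le1$ be a standard cutoff supported in $B$ and equal to $1$ on $\frac12B$. Let $F$ be smooth, nondecreasing and constant near $\pm\infty$, with $|F|\le2$, $F(s)=s$ on $[-1,1]$ and $F(s)\ge s$ for $s\le1$. By \eqref{alt},
$$\sum\alpha_jF(\hat a_j/K)+2\sum\theta(\hat a_j/K)+2(1-\zeta)\ge-K^{-2}\quad\text{on }\R^{2N}.$$
The derivatives of order $n$ of this symbol are $O((K\sqrt h)^{-n})$. After rescaling, the semiclassical parameter is $K^{-2}$. By the sharp G\aa rding inequality, the quantization of the symbol is therefore at least $-CK^{-2}$.

We may replace $F(\hat a_j/K)^w$ by $F(\hat A_j/K)$, and likewise for $\theta$, with an error $O(\sqrt h)$. Indeed, $\{a_j,e^{i\sigma\hat a_j}\}=0$, so the composition formula gives
$$\hat A_j(e^{i\sigma\hat a_j})^w=(\hat a_je^{i\sigma\hat a_j})^w+O(\langle\sigma\rangle^C\sqrt h),$$
and we conclude by Duhamel's formula and Fourier inversion. For $0<\kappa<1/2$ we also have
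$$F(s/K)\le K^{-1}\big(2\kappa-\min(|s|,1)\big)+3\,\one_{s>\kappa},\qquad\theta(s/K)\le\one_{s>\kappa}.$$
With $N_j=\langle\min(|\hat A_j|,1)v,v\rangle$, we obtain
\begin{equation}\label{upper}
\sum\alpha_jN_j\le\Big(2\kappa+\frac CK\Big)\|v\|^2+5K\sum\|\one_{\hat A_j>\kappa}\,v\|^2+2K\|v\|\,\|(1-\zeta^w)v\| .
\end{equation}

We now bound the left side from below. Take $i,j$ with $\alpha_i,\alpha_j\ge c_0$ and $c_{ij}\ne0$. Let $\sigma^2|c_{ij}|=\pi$, $W_i=e^{i\sigma\hat A_i}$ and $W_j=e^{i\sigma\hat A_j}$. The operator $Z=i[\hat A_i,\hat A_j]=\{a_i,a_j\}^w+O(h)$ commutes with $\hat A_i$ and $\hat A_j$ up to $O(\sqrt h)$. Hence
$$W_iW_j=W_jW_i\,e^{i\sigma^2Z}+O(\sqrt h).$$
Moreover $\|(Z-c_{ij})v\|\le C\varepsilon\|v\|+C\|(1-\zeta^w)v\|$ and $e^{i\sigma^2c_{ij}}=-1$. So $(W_iW_j+W_jW_i)v$ satisfies a bound of the same form. This vector differs from $2v$ by at most $2\|(W_i-1)v\|+2\|(W_j-1)v\|$. Since $|e^{i\sigma s}-1|^2\le C\min(|s|,1)$, we get
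\begin{equation}\label{lower}
\|v\|^2\le C(N_i+N_j)+C\|(1-\zeta^w)v\|^2 .
\end{equation}
For $\kappa$ small and $K$ large, \eqref{upper} and \eqref{lower} give
\begin{equation}\label{ball}
\|v\|\le C_2\sum_j\|\theta(\hat A_j/\kappa)v\|+C_2\|(1-\zeta^w)v\|,
\end{equation}
where $\kappa$ and $C_2$ do not depend on $R$, $\varepsilon$, $h$ or $B$.

\medskip
\underline{Step 3: summation.}
Let $\chi$ be supported in $\frac14\mathcal U$. Write $\chi^2=\sum_B\chi_B^2$, where the balls $B$ have bounded overlap and $\chi_B$ is a cutoff at scale $R\sqrt h$ supported in $\frac12B$. The calculus for the $\ell^2$-valued symbol $(\chi_B)_B$ shows that each of
$$\sum_B\|\chi_B^wv\|^2-\|\chi^wv\|^2,\qquad\sum_B\|(1-\zeta_B^w)\chi_B^wv\|^2,\qquad\sum_B\|[\hat A_j,\chi_B^w]v\|^2$$
is $O(R^{-2})\|v\|^2$. By \eqref{inter}, the last bound also holds with $\theta(\hat A_j/\kappa)$ in place of $\hat A_j$. We apply \eqref{ball} to $\chi_B^wv$, sum the squares and take $R$ large. This proves the proposition, with $\kappa/2$ in place of $\kappa$.\cqfd

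\subsection{Normal rays}

Let $\gamma$ be of type (N), and put $Q(y,y')=T-\ell\ge0$. The Hessian of $Q$ at $0$ is nonnegative and its block $Q_{yy'}$ is invertible. Hence $Q_{yy}$ and $Q_{y'y'}$ are positive definite. After linear changes of $y'$ and of $y$, we have
\begin{equation}\label{nf}
Q=\tfrac12|y'-y|^2+Q_0(y)+O(|y|^3+|y'|^3),\qquad b(0,0)=1,
\end{equation}
with a quadratic form $Q_0\ge0$. The ray is flat exactly when $Q_0=0$.

Let $\mathcal L$ be the Laplace transform on $L^2(0,\infty)$, whose norm is $\sqrt\pi$. For $\sigma>0$, let $G_\sigma$ be the operator on $L^2(\R^d)$ with kernel $(\sigma/2\pi)^{d/2}\,b\,e^{-\sigma Q}$. We use $-t$ and $t'-T$ as variables on the half-lines.

\begin{lemma}\label{lemN}
The operator $\one_{t'>T}\,S\,\one_{t<0}$ vanishes if $N+\iota$ is odd. It equals $\pm\pi^{-1}\mathcal L^*G_\sigma\mathcal L$ if $N+\iota$ is even. If $\gamma$ is not exceptional and the support of $b$ is small enough, its norm is less than $1$.
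\end{lemma}
\textbf{Proof of Lemma \ref{lemN}.}
In \eqref{S} we have $r:=t'-t-\ell=(t'-T)-t+Q>0$, and
$$(i\sgn\tau)^\iota(i\tau)^{d/2}=(i\sgn\tau)^{d+\iota}(-i\tau)^{d/2}.$$
The function $(-i\tau)^{d/2}$ is holomorphic in the upper half-plane. We rotate both halves of the $\tau$-axis onto $\tau=i\sigma$, $\sigma>0$. The two contributions cancel when $d+\iota$ is even. When $d+\iota$ is odd, they add up to the kernel
$$\pm\frac1\pi\,b(y,y')\int_0^\infty e^{-\sigma r}\Big(\frac\sigma{2\pi}\Big)^{d/2}d\sigma .$$
This proves the first two assertions, and bounds the norm by $\sup_\sigma\|G_\sigma\|$.

Suppose now that $Q_0\neq0$. After a common rotation of $y$ and $y'$, the form $Q_0$ is diagonal and $\partial_1^2Q_0>0$. We make two changes of variables tangent to the identity. First, we take the minimizer of $Q(y,\cdot)$ as the new variable $y$. Next, if $\phi(y_2,\dots,y_d)$ minimizes $Q(y,y)$ with respect to $y_1$, we apply the shear $y_1\mapsto y_1-\phi$ to both $y$ and $y'$. Since $Q\ge0$, there is then $c>0$ such that, for each $\varepsilon>0$,
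$$Q\ge\tfrac{1-\varepsilon}2|y'-y|^2+cy_1^2$$
on a small neighbourhood of $0$. On such a neighbourhood, $b$ and the Jacobian factors together contribute at most $1+\varepsilon$. The kernel of $G_\sigma$ is thus dominated by a Gaussian kernel, whose norm does not depend on $\sigma$. As $\varepsilon\to0$, this norm tends to the norm of $e^{-D^2/2}e^{-cx^2}$ on $L^2(\R)$. The latter operator is compact and strictly decreases the norm of every nonzero vector, so its norm is less than $1$.\cqfd

\noindent\textbf{Proof of Theorem \ref{thmain}.}
All norms of traces are taken on a bounded time interval.

\medskip
\underline{Point (i).}
Assume that \eqref{obs} fails, and take the sequence of Lemma~\ref{lemseq}. By Propositions~\ref{proptrans}, \ref{propO} and \ref{propE} and by (K2), all the rays of $\supp\mu$ are of type (N). They are normal to the boundary at times $0$ and $T$. So, for times close to these, $\nu$ is carried by $\{t=0,\eta=0\}$ and $\{t=T,\eta=0\}$.

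Fix one of these rays. The normal ray leaving a point $y$ near $y_0$ ends at a point $\Psi(y)$ determined by $\partial_yQ(y,\Psi(y))=0$. Since $Q_{yy}$ is invertible, $\Psi$ is a local diffeomorphism. Let $\chi_0(t)$ and $\chi_1(y)$ have small supports and equal $1$ near $0$. Put
$$v_k=\chi_0(t)\chi_1(y)f_k,\qquad v_k'=\chi_0(t'-T)\chi_1(\Psi^{-1}(y'))f_k .$$
The two cutoffs correspond under the broken flow at every point of $\supp\nu$. By (K3) and Egorov's theorem, $v_k'=cSv_k+o(1)$ with $c\ne0$. The observation tends to zero, so $\one_{t>0}v_k\to0$ and $\one_{t'<T}v_k'\to0$. Therefore
$$\|Sv_k\|\le\|\one_{t'>T}\,S\,\one_{t<0}\|\,\|v_k\|+o(1).$$
On the other hand, $\|v_k\|$ has a positive limit, and $\lim\|Sv_k\|/\|v_k\|$ is as close to $1$ as we wish when $\supp\chi_1$ is small. This contradicts Lemma~\ref{lemN}.

\medskip
\underline{Point (ii).}
Now $Q_0=0$ in \eqref{nf}. For a real $\phi\in C_c^\infty((0,\infty)\times\R^d)$ of norm $1$, put
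$$v_\varepsilon=\varepsilon^{-\frac12-\frac d4}\phi\Big(-\frac t\varepsilon,\frac y{\sqrt\varepsilon}\Big),\qquad v'_\varepsilon=\varepsilon^{-\frac12-\frac d4}\phi\Big(\frac{t'-T}\varepsilon,\frac{y'}{\sqrt\varepsilon}\Big).$$
By Lemma~\ref{lemN} and scaling,
$$\lim_{\varepsilon\to0}|\langle Sv_\varepsilon,v'_\varepsilon\rangle|=I(\phi):=\frac1\pi\int_0^\infty\big\langle e^{\Delta/2\sigma}\mathcal L\phi(\sigma),\mathcal L\phi(\sigma)\big\rangle\,d\sigma .$$
If we spread $\phi$ in the variable $y$, $I(\phi)$ tends to $\pi^{-1}\|\mathcal L\phi\|^2$. Hence $\sup_\phi I(\phi)=1$.

The defect measure of $v_\varepsilon$ is carried by $\{t=0,y=0,\eta=0\}$. The parametrix for a transversal reflection gives solutions $w_\varepsilon$ of bounded energy, with defect measure carried by $\gamma$, whose traces near $t=0$ are $v_\varepsilon+o(1)$. Their energies are bounded below, independently of $\phi$, by the trace estimate. By (K2), their traces tend to $0$ away from the vertices, and the inner vertices are outside $\overline{\Gamma_0}$. Near the first vertex, $v_\varepsilon$ vanishes for $t>0$. Near the last one, the trace is $cSv_\varepsilon+o(1)$, with $\|Sv_\varepsilon\|\to1$. Since $v'_\varepsilon$ is supported in $t'>T$,
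$$\limsup_{\varepsilon\to0}\int_0^T\!\!\int_{\Gamma_0}|\partial_nw_\varepsilon|^2\le C\big(1-I(\phi)^2\big).$$
The right side can be made arbitrarily small, so \eqref{obs} fails.\cqfd

%-----------------------------------------------------------------
\section{The generic cases}

We recall that \eqref{obs} fails if a transversally reflected ray avoids $\overline{\Gamma_0}$ during $[0,T]$, as Gaussian beams show~\cite{Ral,BLR}.

\subsection{Variable metrics}

\textbf{Proof of Theorem \ref{thmetric}.}
For $g\in\mathcal G$, the critical rays are the longest chords, and they are transversal. The length $\ell(y,\xi)$ is smooth for $|\xi|<1$ and tends to $0$ as $|\xi|\to1$, locally uniformly in $g$. Inequality \eqref{obs} fails for $T<T_c$.

Let $\mathcal G_0$ be the set of metrics for which each longest chord is either of type (O), or of type (N) and not flat. Theorem~\ref{thmain} applies to these metrics. Both conditions are open among maxima of $\ell$, and limits of longest chords are longest chords. So $\mathcal G_0$ is open, and it remains to show that it is dense.

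We may perturb the domain as well as the metric, since we can pull back by a diffeomorphism close to the identity. As $\mathcal G$ is open, polynomial approximation lets us assume that $\partial\Omega$ and $g$ are analytic. If $\xi\ne0$, the function $s\mapsto\ell(y,s\xi)$ is analytic for $|s\xi|<1$ and tends to $0$ at the ends of this interval. It is therefore not constant. Thus a longest chord which is not normal at both ends is of type (O). If all the longest chords are of this kind, then $g\in\mathcal G_0$.

Otherwise, let $\gamma$ be a longest chord which is normal at both ends. Choose a smooth $\phi\ge1$ on $\partial\Omega$, equal to $1$ only at these two points, where it has nondegenerate minima. In boundary normal coordinates $(y,x_N)$, remove from $\Omega$ the layer $x_N\le\varepsilon\phi(y)$, and call the result $\Omega_\varepsilon$. For small $\varepsilon$, it is strictly convex and nontrapping.

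Each chord of $\Omega_\varepsilon$ extends to a chord of $\Omega$. At an end lying over $y$, the extension adds a length of at least $\varepsilon\phi(y)+c_\varepsilon\vartheta^2$, where $\vartheta$ is the angle between the chord and the $x_N$-axis and $c_\varepsilon>0$. Hence $\gamma\cap\Omega_\varepsilon$ is the only longest chord of $\Omega_\varepsilon$, up to orientation, and it is a nondegenerate maximum of the length. By \eqref{first}, the Hessian at a doubly normal chord is $\delta\xi'\cdot\delta y'-\delta\xi\cdot\delta y$. It vanishes on a Jacobi field with $\delta y=\delta y'=0$, so the ends are not conjugate. The chord is therefore of type (N), and it is not flat since the Hessian has rank $2d$.\cqfd

\subsection{Plane domains observed on arcs}

\textbf{Proof of Theorem \ref{thplane}.}

\medskip
\underline{Step 1: critical rays are transversal.}
In a strictly convex domain, a ray is either gliding or transversal at all times. Let $I$ be a closed arc of $\partial\Omega\setminus\Gamma_0$. Take a trajectory with a vertex at one end of $I$, making a small angle $\vartheta$ with the boundary. The angle changes by $O(\vartheta^2)$ at each reflection. So the trajectory crosses $I$ in $O(1/\vartheta)$ chords of length comparable to $\vartheta$, each shorter than its arc by $O(\vartheta^3)$. Counting also the chord by which it enters $I$, it stays unobserved for a time at least $|I|+c\vartheta-C\vartheta^2>|I|$. Thus $T_c>|I|$, and no gliding ray is critical.

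\medskip
\underline{Step 2: choice of the domain.}
We use multijet transversality, as is customary for billiards~\cite{PS}. Consider trajectories $y_0,\dots,y_m$ with a fixed pattern of coincidences among the vertices, and let $r$ be the number of distinct vertices. Each property below is a semialgebraic condition on the $4$-jets of the boundary curve at these $r$ points. We apply the multijet transversality theorem~\cite[Chapter II]{GG} to the strata of these conditions, for all patterns. For a residual set of curves, a condition of codimension at least $r$ then holds for at most countably many trajectories, and a condition of codimension greater than $r$ holds for none.

Two observations give the codimensions. Once the positions of the vertices are known, the reflection law at an inner vertex fixes the tangent there, and so does normal incidence at an end. Conjugacy of two vertices is, for given positions, a polynomial equation in the curvatures. It is not an identity, because flat mirrors produce no conjugate points. Hence the following conditions have codimension at least $r$:
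\begin{itemize}
\item[(D1)] $y_0=y_m$ and the ends are conjugate;
\item[(D2)] both ends are normal;
\item[(D3)] one end is normal and two vertices are conjugate.
\end{itemize}
For the rest of this step we suppose that the ends are not among the inner vertices, as is the case for critical rays. If $y_0\ne y_m$, the reflection laws account for codimension $r-2$. Each of the next conditions adds $2$:
\begin{itemize}
\item[(D4)] $y_0\ne y_m$ and both ends are conjugate to the same inner vertex;
\item[(D5)] $y_0\ne y_m$, the ends are conjugate and $d\ell=0$.
\end{itemize}
For (D4), note that a Jacobi field is affine along a chord. Given the inner data and the directions of the first and last chords, (D4) thus fixes the lengths of these two chords. For (D5), conjugacy is one condition, and by \eqref{first} the equation $d\ell=0$ then fixes the tangent at $y_0$.

Three further conditions have codimension greater than $r$. The first is (D2) with conjugate ends. The second is (D2) with nonconjugate ends and a degenerate Hessian of $\ell$. Indeed, this Hessian is $H-\operatorname{diag}(\kappa_0,\kappa_m)$, where $H$ does not depend on the curvatures $\kappa_0,\kappa_m$ at the ends.

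The third is (D1) or (D5) together with $\partial_\xi^3y_m=0$. To see this, displace the curve normally by $\varepsilon(y-y_1)^4$ near the inner vertex $y_1$. At each visit $i$ of this point, the tangential velocity changes by $8\varepsilon\cos\vartheta_i\,(y-y_1)^3$, up to terms of order four. Here $\vartheta_i$ is the angle with the normal. Since the ends are conjugate, $dy_m=c\,dy_0$ with $c\ne0$, and hence $\{y_m,y_i\}=-c\,\partial_\xi y_i$. So $\partial_\xi^3y_m$ changes by a nonzero multiple of
$$\varepsilon\sum_i\cos\vartheta_i\,(\partial_\xi y_i)^4 .$$
The sum is positive because $\partial_\xi y_1\ne0$. As (D1) and (D5) involve only $2$-jets, we gain one codimension.

\medskip
\underline{Step 3: choice of the arcs.}
Fix a domain as in Step 2. Almost every choice of the $2p$ endpoints has three properties. No endpoint is a vertex of one of the countably many trajectories (D1)--(D5). No two distinct endpoints are conjugate along a trajectory, by Sard's theorem for the maps $(y_0,\xi)\mapsto(y_0,y_i)$. Finally, $T_c$ is continuous there as a function of the endpoints, because it is monotone in each of them.

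Let $\gamma$ be a critical ray with $J=\emptyset$, so that $d\ell=0$. If its ends are not conjugate, it is of type (N), and it is not flat by Step 2. If they are conjugate, it is not doubly normal, and \eqref{first} shows that $\xi$ and $\xi'$ are both nonzero. Then $\partial_\xi\ell=\xi'\partial_\xi y_m$ vanishes to finite order by Step 2, and $\gamma$ is of type (O).

Now let $J\ne\emptyset$, and suppose that (E) fails for a relation $\sum\alpha_jda_j=0$. The coefficient of $dt$ gives $\alpha_0=\alpha_m$. For $i,j\in J$, the equation $\{a_i,a_j\}=0$ means that $dy_i\wedge dy_j=0$, that is, that the two vertices are conjugate. If $\alpha_0=0$, the relation thus involves two conjugate edge vertices. They can be neither distinct, by our choice of endpoints, nor equal, by (D1).

If $\alpha_0>0$, then $\{a_0,a_m\}=0$, and $d\ell$ is a multiple of $dy_j$, possibly zero, for some $j\in J$. By \eqref{first},
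$$\xi\,\xi'\,\partial_\xi y_m=0,\qquad\xi'\,dy_m\wedge dy_j=\xi\,dy_0\wedge dy_j .$$
If $\xi=\xi'=0$, we are in case (D2). If exactly one of them vanishes, we are in case (D3). Otherwise the ends are conjugate and $d\ell$ is a multiple of $dy_0$. Then either $d\ell=0$, or both ends are conjugate to $y_j$, and we are in case (D1), (D5) or (D4). All these cases are excluded, because $y_j$ is an endpoint of an arc. So $\gamma$ is of type (E), and Theorem~\ref{thmain} gives \eqref{obs} for $T=T_c$.

Finally let $T<T_c$. By continuity, slightly larger arcs still have a critical time greater than $T$. Using Step 1, we find a transversal ray which avoids $\overline{\Gamma_0}$ during $[0,T]$, and \eqref{obs} fails.\cqfd

\subsection{An example}\label{secdisc}

Let $\Omega$ be the Euclidean unit disc. If $\Gamma_0$ is the whole circle, the diameters are flat and $\iota=0$, so \eqref{obs} fails at $T_c=2$. The answer changes as soon as an arc is left unobserved.

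\begin{proposition}\label{propdisc}
Let $\Gamma_0$ be the complement of a closed arc of angle $\beta\in(0,\pi)$. Then \eqref{obs} holds if and only if $T\ge\max(4,6\sin(\beta/2))$.
\end{proposition}
\textbf{Proof of Proposition \ref{propdisc}.}
A trajectory with at most one inner vertex has length at most $4$. One with $n\ge2$ inner vertices, all in the arc, has length at most $2(n+1)\sin(\beta/(2n-2))$, and this is largest for $n=2$ only. This gives the value of $T_c$ and two possible kinds of critical rays.

The first kind is a diameter travelled twice. Near it, $\ell=4\sqrt{1-\xi^2}$. There is exactly one conjugate point, at distance $2/3$ after the reflection. So the ray is of type (N) and $N+\iota=3$ is odd. The second kind has its two inner vertices at the ends of the arc, and $\ell=6\sin((y_2-y_1)/2)$. Up to a factor there is only one relation between the $da_j$, all its coefficients are positive, and $\{a_1,a_2\}\ne0$. So this ray is of type (E), and Theorem~\ref{thmain} applies. Both kinds are limits of rays whose inner vertices lie in the open arc, which rules out $T<T_c$.\cqfd

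%-----------------------------------------------------------------
\section{Source identification}

We return to the system of~\cite{CM}, with $\omega\in\R$ known and $q\in L^2(\Omega)$ unknown:
\begin{equation}\label{source}
\left\{
\begin{array}{l}
u_{tt}-\Delta_gu=q(x)\cos(\omega t),\ (t,x)\in(0,T)\times\Omega,\\
u(t,x)=0,\ (t,x)\in(0,T)\times\partial\Omega,\\
u(0,x)=u_t(0,x)=0,\ x\in\Omega,\\
Y(t,x)=\partial_nu(t,x),\ (t,x)\in(0,T)\times\Gamma_0 .
\end{array}
\right.
\end{equation}

\begin{corollary}\label{corsource}
Under the assumptions of Theorem~\ref{thmain}(i), and for $T=T_c/2$,
$$\|q\|_{L^2(\Omega)}\le C\|Y\|_{H^1(0,T;L^2(\Gamma_0))} .$$
In the generic cases of Theorems~\ref{thmetric} and~\ref{thplane}, this estimate holds if and only if $T\ge T_c/2$.
\end{corollary}
\textbf{Proof of Corollary \ref{corsource}.}
We use an integrated form of the substitution of~\cite{CM}. The function $w=u_t+\omega^2\int_0^tu$ solves \eqref{wave} with data $(0,q)$. Its trace is $\mathcal Cq:=Y_t+\omega^2\int_0^tY$, and the $L^2$ norm of this trace is equivalent to the $H^1$ norm of $Y$. Since $w$ is odd in time, we may apply \eqref{obs} on $(-T_c/2,T_c/2)$.

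In the generic cases, if $T<T_c/2$, some transversal ray avoids $\overline{\Gamma_0}$ during $[-T,T]$. The odd parts in time of Gaussian beams along this ray contradict the estimate.\cqfd

In particular, $\mathcal C^*\mathcal C$ is bounded and coercive for $T=T_c/2$. For a small gain $\kappa>0$, the iteration $\hat q\mapsto\hat q+\kappa\,\mathcal C^*(\mathcal Cq-\mathcal C\hat q)$ therefore converges geometrically to $q$. Each step solves one wave equation forward and one backward on $(0,T_c/2)$.

%-----------------------------------------------------------------
\section{Appendix}

\subsection{Construction of the multiplier}

\textbf{Proof of Lemma \ref{lemX}.}
The function $\Phi^*(x)=\sup_{x'\le x}\Phi(x')$ is continuous and nondecreasing, and $\Phi\le\Phi^*\le\Phi+1$. Put
$$n=\Big\lfloor\frac{\Phi^*+\pi}{2\pi}\Big\rfloor,\qquad\phi=\Phi-2\pi n,$$
so that $|\phi|\le\pi+1$. The function $n$ increases by unit jumps, and exactly $L$ of them, $x_1,\dots,x_L$, lie in $(0,1]$. At each jump $|\Phi|\ge\pi-1$. Hence there is no jump in an interval $[-c,c]$, with $c$ depending only on $k$ and $C_0$. For nonreal $\zeta$, define
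$$X(\zeta)=\exp\Big(\frac1{2\pi}\int\Big(\frac1{s-\zeta}-\frac s{1+s^2}\Big)\phi(s)\,ds\Big).$$
The imaginary part of $\log X$ is bounded, so $X$ is an outer function in each half-plane. Its boundary values from above and below are $e^{V\pm i\phi/2}$, where $V$ is the principal value of the exponent. Their quotient is $e^{i\phi}=e^{i\Phi}$.

We estimate $V(x)$ with $\varepsilon=\langle x\rangle^{-k-1}$. The region $|s-x|>\varepsilon$ contributes at most an absolute constant times $\log(2\langle x\rangle/\varepsilon)$. In the remaining region, an integration by parts gives
$$\mathrm{p.v.}\int_{|s-x|<\varepsilon}\frac{\phi(s)}{s-x}\,ds=\int\log^+\frac\varepsilon{|s-x|}\,\big(\Phi'(s)\,ds-2\pi\,dn(s)\big).$$
The term containing $\Phi'$ is bounded, and $dn\ge0$. Therefore
$$V(x)\le C+L_0\log\langle x\rangle-\sum_{j=1}^L\log^+\frac\varepsilon{|x-x_j|},$$
where the integer $L_0$ depends only on $k$. We take $L=L_0+k+3$.

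The function $X(\zeta)/\prod_{j=1}^L(\zeta-x_j)$ is outer in each half-plane, and its boundary values are $O(\langle x\rangle^{-k-3})$. It therefore belongs to $H^\infty_\pm$. Finally, $\phi$ is bounded on $\R$ and uniformly Lipschitz on $[-c,c]$. By Privalov's theorem, $V$ is uniformly bounded in $C^{1/2}([-c/2,c/2])$. Dividing our function by its boundary value at $0$ from below gives $X_\pm$.\cqfd

\subsection{Coherent states}

\textbf{Proof of Lemma \ref{lemcoh}.}
We omit $s$ and rescale to $h=1$. Then $\psi_z=T_z\psi_0$, where $T_z$ is the phase space translation by $z/\sqrt h$, and
$$(\Lambda-\lambda(z))\psi_z=T_z\,b_z^w\psi_0,\qquad b_z(z')=\lambda(z+\sqrt h\,z')-\lambda(z).$$
Since $\lambda\ge0$ has bounded second derivatives, $|\nabla\lambda|\le C\sqrt\lambda$. Taylor's formula then gives
$$|\partial^\alpha b_z(z')|\le C_\alpha\big(h\lambda(z)+h^2\big)^{1/2}\langle z'\rangle^2 .$$
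Hence $\tilde\psi_z=T_z\phi_z$, where the $\phi_z$ form a bounded subset of the Schwartz space. It follows that
$$|\langle\tilde\psi_z,\tilde\psi_{z'}\rangle|\le C\big\langle(z-z')/\sqrt h\big\rangle^{-2d-1}.$$
Our measure $dz$ is $(2\pi h)^{-d}$ times Lebesgue measure. By Schur's test this Gram kernel defines an operator bounded uniformly in $h$, which is the required estimate.\cqfd

\begin{thebibliography}{99}

\bibitem{AB} D.~Auroux and J.~Blum. Back and forth nudging algorithm for data assimilation problems. \emph{C. R. Math. Acad. Sci. Paris}, 340:873--878, 2005.

\bibitem{BLR} C.~Bardos, G.~Lebeau and J.~Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. \emph{SIAM J. Control Optim.}, 30:1024--1065, 1992.

\bibitem{BG} N.~Burq and P.~G\'erard. Condition n\'ecessaire et suffisante pour la contr\^olabilit\'e exacte des ondes. \emph{C. R. Acad. Sci. Paris S\'er. I}, 325:749--752, 1997.

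\bibitem{BG2} N.~Burq and P.~G\'erard. Stabilization of wave equations on the torus with rough dampings. \emph{Pure Appl. Anal.}, 2:627--658, 2020.

\bibitem{BL} N.~Burq and G.~Lebeau. Mesures de d\'efaut de compacit\'e, application au syst\`eme de Lam\'e. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 34:817--870, 2001.

\bibitem{CM} M.~Chapouly and M.~Mirrahimi. Distributed source identification for wave equations: an observer-based approach. arXiv:1005.5638, 2010.

\bibitem{GG} M.~Golubitsky and V.~Guillemin. \emph{Stable Mappings and Their Singularities}. Springer, 1973.

\bibitem{GR} K.~D.~Graham and D.~L.~Russell. Boundary value control of the wave equation in a spherical region. \emph{SIAM J. Control}, 13:174--196, 1975.

\bibitem{GM} V.~Guillemin and R.~Melrose. The Poisson summation formula for manifolds with boundary. \emph{Adv. Math.}, 32:204--232, 1979.

\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III, IV}. Springer, 1985.

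\bibitem{HPT} E.~Humbert, Y.~Privat and E.~Tr\'elat. Observability properties of the homogeneous wave equation on a closed manifold. arXiv:1607.01535, 2016.

\bibitem{Joo} I.~Jo\'o. Contr\^olabilit\'e exacte et propri\'et\'es d'oscillation de l'\'equation des ondes par analyse non harmonique. \emph{C. R. Acad. Sci. Paris S\'er. I}, 312:119--122, 1991.

\bibitem{KKL} A.~Katchalov, Y.~Kurylev and M.~Lassas. \emph{Inverse Boundary Spectral Problems}. Chapman \& Hall/CRC, 2001.

\bibitem{LL} C.~Laurent and M.~L\'eautaud. Uniform observability estimates for linear waves. arXiv:1601.05783, 2016.

\bibitem{Leb} G.~Lebeau. Control for hyperbolic equations. \emph{Journ\'ees \'Equations aux d\'eriv\'ees partielles}, pages 1--24, 1992.

\bibitem{Lions} J.-L.~Lions. \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es, Tome 1}. Masson, 1988.

\bibitem{MP} N.~Makarov and A.~Poltoratski. Beurling--Malliavin theory for Toeplitz kernels. \emph{Invent. Math.}, 180:443--480, 2010.

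\bibitem{PS} V.~Petkov and L.~Stoyanov. \emph{Geometry of Reflecting Rays and Inverse Spectral Problems}. Wiley, 1992.

\bibitem{Ral} J.~Ralston. Gaussian beams and the propagation of singularities. In \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23, pages 206--248, 1982.

\bibitem{RTW} K.~Ramdani, M.~Tucsnak and G.~Weiss. Recovering the initial state of an infinite-dimensional system using observers. \emph{Automatica}, 46:1616--1625, 2010.

\bibitem{Rus} D.~L.~Russell. A unified boundary controllability theory for hyperbolic and parabolic partial differential equations. \emph{Stud. Appl. Math.}, 52:189--211, 1973.

\bibitem{Tat} D.~Tataru. Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem. \emph{Comm. Partial Differential Equations}, 20:855--884, 1995.

\bibitem{Tsi} B.~Tsirelson. How often is the coordinate of a harmonic oscillator positive? arXiv:quant-ph/0611147, 2006.

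\bibitem{Yam} M.~Yamamoto. Stability, reconstruction formula and regularization for an inverse source hyperbolic problem by a control method. \emph{Inverse Problems}, 11:481--496, 1995.

\bibitem{Zwo} M.~Zworski. \emph{Semiclassical Analysis}. American Mathematical Society, 2012.

\end{thebibliography}
\end{document}
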